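# Near-Optimal Dynamic Regret and Adaptive Regret in General Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret and adaptive regret measure an online learner in a changing environment, and a basic source of change is the presence of other learners. For static regret this source is nearly harmless: in a general game, all players can have regret polylogarithmic in the horizon $T$. For the two stronger measures, the known bounds are polynomial in $T$. We close this gap. We give uncoupled algorithms such that, in every smooth convex game on arbitrary convex domains, with high probability each player's dynamic regret over *every* interval $I$ is $O((1+P_I)\log T)$, where $P_I$ is the path-length of the comparators. In particular, the adaptive regret is $O(\log T)$. If the game itself changes, with squared variation $V_I$, we obtain $\widetilde O(1+P_I+\sqrt{(1+P_I)V_I})$ without knowing $P_I$ or $V_I$. This is the rate of a learner who is alone. The hidden factors are polynomial in the number of players and the dimension, and the dimension enters only logarithmically in finite games. The main idea is to take the extrapolation step of the extragradient method at a private random time.

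## 1. Introduction

In online convex optimization (OCO), a learner picks a point $w_t$ in a convex set $\Omega$ in each round $t=1,\dots,T$, and then pays $f_t(w_t)$ for a convex function $f_t$. For an interval $I=[r,s]$ and comparators $u_r,\dots,u_s\in\Omega$, write

$$
R_I(u)=\sum_{t\in I}f_t(w_t)-\sum_{t\in I}f_t(u_t),\qquad P_I=\sum_{t=r}^{s-1}\|u_{t+1}-u_t\| .
$$

*Static regret* is the case of a constant comparator and $I=[T]$. *Dynamic regret* lets the comparator move, and *adaptive regret* lets the interval vary.

Zhang, Lu and Yang (2020) showed that one algorithm can control both, with $R_I(u)=O(\sqrt{|I|(\log T+P_I)})$ for all $I$ and $u$. They asked how far smoothness and structure in the data can improve such bounds. For a single learner the answer is now well understood: with smooth losses, the length $|I|$ can be replaced by the variation of the gradients (Zhao et al., 2020; Xie et al., 2026).

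That answer treats change as external. Often, however, the environment changes because it contains other learners, and then the two requirements pull against each other. A learner with small adaptive regret must react quickly. Its reactions create gradient variation for everyone else, and in a general game the players need not ever settle down.

Balancing these effects gives adaptive regret $O(T^{1/4})$, and dynamic regret $O(T^{1/4}(1+P_{[T]})^{3/4})$ with a tuned step size. For static regret, the same $T^{1/4}$ rate was reduced to polylogarithmic by Daskalakis, Fishelson and Golowich (2021). To our knowledge, no such result is known for adaptive or dynamic regret, even in two-player matrix games.

We prove that the change caused by other learners costs only logarithmic factors in $T$ under both measures. Consider $m$ players in a smooth convex game in dimension $d$, each observing only its own gradient. Our first method guarantees, with high probability,

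$$
R_I(u)=O\big(m^2(d+\log (mT))(1+P_I)\big)
$$

for all players, intervals and comparator sequences at once. In finite games with $d$ actions, $d$ is replaced by $\log d$.

Our second method allows the game to change arbitrarily and needs no knowledge of how much it changes. Up to factors depending on $m$, $d$ and $\log T$, it attains

$$
1+P_I+\sqrt{(1+P_I)V_I},
$$

where $V_I$ measures the variation of the game and excludes the movement of the players. Against arbitrary opponents it retains the rate $\sqrt{|I|(1+P_I)}$. The square-root term is necessary. The linear term in $P_I$ is necessary for polynomial-time dynamics under a standard complexity assumption. As a by-product, we obtain static regret independent of $T$ in all smooth convex games.

## 2. Related Work

We review the two measures and then what is known in games.

### 2.1 Dynamic Regret

Zinkevich (2003) introduced path-length bounds, and Zhang, Lu and Zhou (2018) established the minimax rate $\Theta(\sqrt{T(1+P_{[T]})})$. Curved losses allow faster rates (Baby and Wang, 2021). For smooth losses with gradient variation $V$, Zhao et al. (2020) obtain $O(\sqrt{(1+P_{[T]}+V)(1+P_{[T]})})$. In a game, this $V$ includes the movement of the opponents and can be linear in $T$.

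### 2.2 Adaptive Regret

Adaptive regret is due to Hazan and Seshadhri (2009). Daniely, Gonen and Shalev-Shwartz (2015) and Jun et al. (2017) obtained bounds that scale with the length of the interval. Dynamic regret on every interval was studied by Zhang, Lu and Yang (2020) and Cutkosky (2020), and with gradient variation by Xie et al. (2026).

Wang, Zhao and Zhou (2026) showed that optimal adaptive regret does not imply optimal dynamic regret on general domains. They also gave an algorithmic reduction, as did Wang et al. (2026). The two guarantees are therefore distinct, and we prove the joint one.

### 2.3 Dynamic Regret and Adaptive Regret in Games

For static regret in general games, Syrgkanis et al. (2015) proved $O(T^{1/4})$ and Daskalakis et al. (2021) proved $O(\log^4T)$. Logarithmic bounds followed (Anagnostides et al., 2022; Soleymani et al., 2025), including one for smooth convex games (Farina et al., 2022). Recent preprints report horizon-independent static regret in finite games through higher-order optimism (Liu et al., 2026; Abbadi et al., 2026). Clairvoyant dynamics (Piliouras et al., 2022) have constant regret, but their uncoupled implementation counts only a subsequence of the rounds.

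Time-varying zero-sum games were treated by Zhang, Zhao, Luo and Zhou (2022). For general-sum games, Anagnostides et al. (2023) bound each player's regret against comparators with $k$ switches by $O(k^{3/4}T^{1/4})$.

The logarithmic bounds above are proved by showing that the squared movement of the players sums to $O(\log T)$. The first part of the next theorem shows that such dynamics cannot have adaptive regret $T^{1/2-\epsilon}$. The second part is a variant of an observation of Anagnostides et al. (2023).

**Theorem 1.** *Consider possibly randomized dynamics for two-player games with $d$ actions each and losses in $[0,1]$, running in time polynomial in $T$ and the size of the game. Let $a,b,c\ge0$ be constants. Unless every problem in PPAD has a randomized polynomial-time algorithm, neither of the following holds with probability $2/3$ for all games and all $T$.*

1. *Both players have regret at most $d^aT^c$ on every interval against every fixed action, and $\sum_{t,i}\|w^i_{t+1}-w^i_t\|_1^2\le d^aT^b$, where $b+2c<1$.*
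2. *Both players have $R_{[T]}(u)\le d^aT^b(1+P_{[T]})^c$ for all $u$, where $b+c<1$.*

We therefore need dynamics that can keep moving, and an analysis in which no player pays for the movement of the others.

## 3. Our Methods

There are $m$ players. In round $t$, player $i$ picks $w_t^i\in\Omega_i$ and has loss $f_t^i(\cdot)=\ell_t^i(\cdot,w_t^{-i})$. It observes only $g_t^i=F_t^i(w_t^1,\dots,w_t^m)$, where $F_t^i$ is the gradient of $\ell_t^i$ in the player's own action. The game $(\ell_t^i)_i$ may depend on the play before round $t$. The players know $T\ge2$ and $m$, or an upper bound on $m$. They share no randomness and do not communicate. We drop the index $i$ when discussing one player.

**Assumption 1.** Each $\Omega_i\subset\mathbb R^d$ is compact and convex, and lies in the unit ball of a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

**Assumption 2.** Each $\ell_t^i$ is convex in the action of player $i$, and $\|F_t^i(w)\|_*\le1$ for all profiles $w$.

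**Assumption 3.** For all profiles $w,v$, we have $\|F_t^i(w)-F_t^i(v)\|_*\le\sum_j\|w^j-v^j\|$.

The norm is arbitrary, and $P_I$ is measured in it. A game with radius $D$, gradient bound $G$ and smoothness $L$ takes this form after dividing actions by $D$ and losses by $GD+LD^2$. Every finite game with losses in $[0,1]$ satisfies the assumptions, with simplices as domains and the $\ell_1$ norm. We assume no zero-sum, monotone or potential structure.

The variation of the game over $I=[r,s]$ is

$$
V_I=\sum_{t=r}^{s-1}\nu_t^2,\qquad \nu_t=\max_i\sup_w\|F_{t+1}^i(w)-F_t^i(w)\|_* .
$$

It is zero in a fixed game, however the players move.

### 3.1 The First Method

Our building block is a variant of the extragradient method (Korpelevich, 1976; Nemirovski, 2004). It uses potentials whose Hessians change slowly.

**Definition.** A convex $C^2$ function $\psi$ is *$\eta$-stable* if, for all $\theta$ and $v$,

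$$
v^\top\nabla^2\psi(0)v\le\eta\|v\|_*^2,\qquad
e^{-2\eta\|\theta\|_*}\nabla^2\psi(0)\preceq\nabla^2\psi(\theta)\preceq e^{2\eta\|\theta\|_*}\nabla^2\psi(0).
$$

---

**Algorithm 1: Randomly Timed Extragradient (RTE)**

**Input:** an epoch length $K$ and a rule producing $\eta$-stable potentials $\psi_1,\psi_2,\dots$

For each epoch $e=1,2,\dots$, with its rounds numbered $t=1,\dots,K$:

1. Draw $\tau$ uniformly from $\{1,\dots,K-1\}$.
2. In rounds $t\le\tau$, output $z_t=\nabla\psi_e(0)$ and receive a signal $y_t$.
3. In rounds $t>\tau$, output $z_t=\nabla\psi_e\big(-2(K-1)y_\tau\big)$ and receive a signal $y_t$.
4. Compute $S_e=\sum_{t=1}^Ky_t$ and form $\psi_{e+1}$.

---

In the first method, each player runs RTE, plays its output, and uses its gradient as the signal.

The random time has two roles. Averaging over a player's own time turns the gain of Step 3 into $|S_e|^2-\sum_t|y_t|^2$, in the local norm of the potential. This must pay for the usual second-order cost $\frac12|S_e|^2$. Averaging over the *other* players' times shows that it does: the signal stays constant for random durations, so its values cannot cancel in $S_e$. This holds regardless of how far the others move. The only remaining error comes from the effect of the player's own step, and it is proportional to that step.

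Deterministic alternation is known to help in two-player games (Cevher et al., 2023). We are not aware of an earlier use of random timing for this purpose.

We use two families of potentials. Both forget the distant past.

**(A) Arbitrary domains.** Let $\lambda=2(d+\ln T)/\eta$. Define functions on $\Omega$ by $W_1=0$ and

$$
W_{e+1}(w)=\min_{v\in\Omega}\big\{W_e(v)+\langle S_e,v\rangle+\lambda\|w-v\|\big\}.
$$

Let $\zeta\in\mathbb R^d$ have density proportional to $e^{-\eta\|\zeta\|_*}$, and set

$$
h_e(\theta)=\max_{w\in\Omega}\{\langle\theta,w\rangle-W_e(w)\},\qquad \psi_e(\theta)=\mathbb E\,h_e(\theta+\zeta).
$$

This is the perturbed leader (Kalai and Vempala, 2005; Abernethy et al., 2014) applied to a work function. It is a smoothed form of the Steiner point used for chasing convex bodies (Sellke, 2020; Argue et al., 2020).

**(B) The simplex with the $\ell_1$ norm.** Let $p_1$ be uniform, and set

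$$
\psi_e(\theta)=\frac1\eta\ln\sum_{a=1}^dp_{e,a}\exp(\eta\theta_a),\qquad
p_{e+1}=\Big(1-\frac1T\Big)\nabla\psi_e(-S_e)+\frac{\mathbf 1}{dT}.
$$

This is fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012).

Put $\Gamma=d$ in case (A) and $\Gamma=\ln d$ in case (B). For $\delta\in(0,1)$, put

$$
\Lambda=\Gamma+\ln(mT/\delta).
$$

Below, $c_0$ is a small absolute constant fixed in Lemma 1, and $O(\cdot)$ hides only absolute constants.

**Theorem 2.** *Under Assumptions 1–3, let $K=9m$ and $\gamma=c_0/K^2$, and let each player $i$ run RTE with a step size $\eta_i\le\gamma$. With probability at least $1-\delta$, for every player $i$, every interval $I\subseteq[T]$ and every comparator sequence,*

$$
R^i_I(u)=O\Big(\frac{\Lambda(1+P_I)}{\eta_i}+\eta_i\,m^4V_I\Big).
$$

*In particular, if $\eta_i=\gamma$ and the game does not change during $I$, then*

$$
R_I^i(u)=O\big(m^2\Lambda(1+P_I)\big).
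$$

**Remark.** In a fixed game the adaptive regret is thus logarithmic in $T$. The play in *any* window of $n$ rounds forms an $O(m^2\Lambda/n)$-approximate coarse correlated equilibrium, whereas static regret gives this only for windows that start at round 1. By Theorem 1, the exponent of $1+P_I$ cannot be lowered by polynomial-time dynamics, under the assumption stated there.

**Remark.** With (B), a round takes $O(d)$ time. With (A), an output is the expected solution of a convex program in $O(dT)$ variables, which can be approximated by sampling. We state the theorems for exact outputs. Lemma 1 allows arbitrary perturbations of the signals, so sufficiently small inverse-polynomial errors do not affect Theorems 2 and 4.

If forgetting is switched off, the horizon disappears from the static regret.

**Theorem 3.** *Consider a fixed game satisfying Assumptions 1–3. Let all players run RTE with $K=9m$ and $\eta=\gamma$, using $W_{e+1}=W_e+\langle S_e,\cdot\rangle$ in (A) or $p_{e+1}=\nabla\psi_e(-S_e)$ in (B). With probability at least $1-\delta$, the static regret of every player at all times is $O(m^2\Gamma+m\ln(2m/\delta))$.*

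For smooth convex games, this removes the factor $\log T$ from the bound of Farina et al. (2022), at the price of randomization.

### 3.2 The Second Method

In a changing game, the best step size in Theorem 2 depends on $P_I$ and $V_I$. The usual remedy is to run one expert per step size and combine them with a meta-algorithm. But the meta-algorithm is another moving learner, and it could restore the cost we have just removed. We therefore treat every expert, and every single weight of the meta-algorithm, as a player with its own random time.

Let

$$
J=\lceil\log_2T\rceil+1,\qquad K=18mJ,\qquad \gamma=c_0/K^2,\qquad \eta_k=2^{1-k}\gamma\quad(k\in[J]).
$$

---

**Algorithm 2: Randomly Timed Ensemble**

For each $k\in[J]$, set $q_{1,k}=1$ and create two copies of RTE with epoch length $K$:

- an *expert*, using (A) or (B) with step size $\eta_k$;
- a *multiplier* on $\mathbb R$, using the potential $\exp(\eta_k\theta)/\eta_k$ in every epoch.

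All copies draw their times independently. In each round $t$ of epoch $e$:

1. Receive the outputs $w_{t,k}$ of the experts and $z_{t,k}$ of the multipliers.
2. Play $w_t=\sum_k\pi_{t,k}w_{t,k}$, where $\pi_t$ is the probability vector with $\pi_{t,k}\propto\eta_kq_{e,k}z_{t,k}$.
3. Observe $g_t$ and send it to every expert.
4. Send $y_{t,k}=\frac12\langle g_t,w_{t,k}-w_t\rangle$ to multiplier $k$.

At the end of epoch $e$, set

$$
q_{e+1,k}=\max\Big\{1,\ q_{e,k}\Big(1-\eta_k\sum_{t\in e}y_{t,k}z_{t,k}\Big)\Big\}.
$$

---

The product update and the weighting by $\eta_k$ follow Gaillard, Stoltz and van Erven (2014) and van Erven and Koolen (2016). The randomly timed multipliers are what we add.

**Theorem 4.** *Under Assumptions 1–3, suppose that all players run Algorithm 2. With probability at least $1-\delta$, for every player $i$, every interval $I\subseteq[T]$ and every comparator sequence,*

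$$
R_I^i(u)=O\Big(m^2\log^2T\,\Big[\Lambda(1+P_I)+\sqrt{\Lambda(1+P_I)V_I}\Big]\Big).
$$

*Moreover, consider a player who runs Algorithm 2 on arbitrary convex losses with $\|g_t\|_*\le1$. With probability at least $1-\delta$, for all $I$ and $u$,*

$$
R_I(u)=O\Big(m\log T\sqrt{\Lambda|I|(1+P_I)}\Big).
$$

**Remark.** The first bound has the form of the single-learner gradient-variation bound, with the movement of the opponents removed from the variation. It depends only on what happens inside $I$. If only some players follow the algorithm, it applies to them once the remaining players are counted as part of the game.

The dependence on $V_I$ is necessary even for one player, by a standard block construction.

**Theorem 5.** *Let $m=1$, $\Omega=[-1,1]$ and $P,V\in[0,T]$. There is a distribution over linear losses and comparators, satisfying Assumptions 1–3, $V_{[T]}\le V$ and $P_{[T]}\le P$, on which every algorithm has $\mathbb E\,R_{[T]}(u)\ge\frac17\sqrt{(1+P)V}$.*

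## 4. Analysis

We prove the theorems in order. The main step is Lemma 1.

### 4.1 Proof of Theorem 1

Chen, Deng and Teng (2009) proved that, for some constant $\kappa$, finding a $d^{-\kappa}$-approximate Nash equilibrium of a $d\times d$ game is PPAD-hard. It suffices to show that some played profile is an $O(d^aT^{-\epsilon})$-approximate equilibrium, for a constant $\epsilon>0$. We can then take $T$ polynomial in $d$ and check all $T$ profiles.

For part 1, fix $\alpha$ with $c<\alpha<(1-b)/2$ and let $n=\lceil T^\alpha\rceil$. There are at least $T/(2n)$ disjoint windows of length $n$, so in one of them the squared movement is at most $2nd^aT^{b-1}$. By Cauchy–Schwarz, the total movement in this window is at most $2nd^{a/2}T^{(b-1)/2}$.

The one-round regret against a fixed action is $2$-Lipschitz in the profile. At the first profile of the window, a player therefore gains at most $d^aT^c/n+4nd^{a/2}T^{(b-1)/2}$ by deviating. Both terms have the required form.

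For part 2, let $u_t^i$ be a best response in round $t$, so that $1+P_{[T]}\le2T$. The two players' gains from deviating are nonnegative, and their sum over all rounds is at most $4d^aT^{b+c}$. In some round both gains are at most $4d^aT^{b+c-1}$. ∎

### 4.2 Proof of Theorem 2

Call a copy of RTE a *unit*. In an epoch with potential $\psi$ and signal sum $S$, define the unit's *excess* $X$ and a slightly larger quantity $\bar X$ by

$$
X=\sum_{t=1}^K\langle y_t,z_t\rangle-\big(\psi(0)-\psi(-S)\big),\qquad \bar X=X+4\gamma K|X|.
$$

The first lemma controls the excess of each unit separately.

**Lemma 1.** *There are absolute constants $c_0\in(0,1/10]$ and $C$ with the following property. Let $K=9M$ and $\gamma=c_0/K^2$. Consider one epoch of at most $M$ units with independent times $\tau_j$. Unit $j$ has an $\eta_j$-stable potential $\psi_j$ with $\eta_j\le\gamma$, and its signals have dual norm at most $1$.*

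*Let $H^j$ be maps on $\prod_l\{\nabla\psi_l(\theta):\|\theta\|_*\le2K\}$ such that*

$$
\|H^j(z)\|_*\le1,\qquad \|H^j(z)-H^j(v)\|_*\le7\sum_l\|z^l-v^l\|.
$$

*Suppose that the potentials and the maps are fixed before the times are drawn. Put $\xi=\max_{j,t}\|y_t^j-H^j(z_t)\|_*$, where $z_t$ lists all outputs in round $t$. Then for each $j$ there is a function $U^j$ of the times such that*

$$
\bar X^j\le C\eta_jK^3(U^j+\xi^2),\qquad \mathbb E\exp(U^j)\le1 .
$$

The second lemma concerns the potentials alone.

**Lemma 2.** *The potentials in (A) and (B) are $\eta$-stable, and their gradients lie in $\Omega$. For all $e_1\le e_2\le T$ and $v_{e_1},\dots,v_{e_2}\in\Omega$,*

$$
\sum_{e=e_1}^{e_2}\big(\psi_e(0)-\psi_e(-S_e)-\langle S_e,v_e\rangle\big)
\le\frac{8(\Gamma+\ln T)}{\eta}\Big(1+\sum_{e=e_1}^{e_2-1}\|v_{e+1}-v_e\|\Big).
$$

Apply Lemma 1 in each epoch with $M=m$. We condition on the past and on the game in the epoch's first round $t_0$, and take $H^i=F^i_{t_0}$. Then $\xi_e$ is at most the sum of $\nu_t$ over the $K-1$ transitions inside the epoch. Let $\mathcal E$ be the set of complete epochs contained in $I$. By Cauchy–Schwarz,

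$$
\sum_{e\in\mathcal E}\xi_e^2\le KV_I. \tag{1}
$$

For each unit and each starting epoch, the running product of the variables $\exp(U_e)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it exceeds $MT/\delta$ with probability at most $\delta/(MT)$. Hence, with probability at least $1-\delta$, for all units and all $I$,

$$
\sum_{e\in\mathcal E}\bar X_e\le C\eta K^3\Big(\ln\frac{MT}{\delta}+\sum_{e\in\mathcal E}\xi_e^2\Big). \tag{2}
$$

Fix a player, an interval and comparators. Let $v_e$ be the comparator in the first round of epoch $e$. At most $2K$ rounds of $I$ lie outside $\mathcal E$, and each contributes at most $2$ to the regret. Replacing $u_t$ by $v_e$ costs at most $KP_I$ in total. By convexity,

$$
R_I(u)\le4K+KP_I+\sum_{e\in\mathcal E}\sum_{t\in e}\langle g_t,w_t-v_e\rangle. \tag{3}
$$

The inner sum equals $X_e+\psi_e(0)-\psi_e(-S_e)-\langle S_e,v_e\rangle$, and $X_e\le\bar X_e$. By (1), (2) and Lemma 2,

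$$
R_I(u)\le4K+KP_I+C\eta K^3\Lambda+C\eta K^4V_I+\frac{8\Lambda(1+P_I)}{\eta}.
$$

Since $\eta\le K^{-2}$, the first three terms are $O(\Lambda(1+P_I)/\eta)$. ∎

### 4.3 Proof of Lemma 1

Fix the unit $j$ and drop its index. Put $\beta=2(K-1)$, and define

$$
(v,v')=\frac1\eta v^\top\nabla^2\psi(0)v',\qquad |v|=\sqrt{(v,v)}\le\|v\|_* .
$$

Since $e^{4\gamma K}\le1+8\gamma K\le2$, stability gives

$$
\big|v^\top\nabla^2\psi(\theta)v'-\eta(v,v')\big|\le8\gamma K\eta\,|v||v'|\qquad\text{for }\|\theta\|_*\le2K. \tag{4}
$$

The same holds for every other unit in its own seminorm. Consequently, each map $y\mapsto\nabla\psi_l(-\beta y)$ is $4\gamma K$-Lipschitz on the dual unit ball. For unit $j$ we also have

$$
\|\nabla\psi(-\beta y)-\nabla\psi(0)\|\le4\gamma K|y|. \tag{5}
$$

Define a *reference run* of the epoch as follows. Unit $j$ outputs $\nabla\psi(0)$ throughout. The other units follow RTE with the same times as in the actual run. Every signal is given exactly by the maps $H^l$.

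Let $\tilde y_1,\dots,\tilde y_K$ be the signals of unit $j$ in this run. They are independent of its time $\tau$. Put

$$
\tilde S=\sum_t\tilde y_t,\qquad \tilde A=\sum_{t>\tau}\tilde y_t,\qquad Q=\sum_t|\tilde y_t|^2,\qquad N=\sum_t|\tilde y_t|+K|\tilde y_\tau|,
$$

and

$$
U_0=\tfrac12|\tilde S|^2-\beta(\tilde y_\tau,\tilde A).
$$

**Step 1: averaging over the unit's own time.** We have

$$
\mathbb E_\tau\,\beta(\tilde y_\tau,\tilde A)=2\sum_{t<t'}(\tilde y_t,\tilde y_{t'})=|\tilde S|^2-Q,
$$

and so

$$
\mathbb E_\tau U_0=Q-\tfrac12|\tilde S|^2. \tag{6}
$$

**Step 2: averaging over the other times.** Condition on the relative order of the other units' times, including ties. Suppose that they take $k-1$ distinct values, so that $k\le M$. These values cut the epoch into $k$ segments of lengths $n_1,\dots,n_k$.

On segment $l$, the reference signal has a constant value $a_l$. The values $a_l$ are determined by the order alone. Indeed, by induction on $l$, the outputs on segment $l$ determine all signals on it, and these determine the outputs on segment $l+1$.

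Given the order, the set of distinct times is a uniformly random $(k-1)$-subset of $[K-1]$. Thus $(n_1,\dots,n_k)$ is uniform over the $\binom{K-1}{k-1}$ compositions of $K$ into $k$ positive parts. In particular, $\mathbb EQ=(K/k)\sum_l|a_l|^2$.

Let $k\ge2$. The sums of $n_1n_2$ and of $n_1^2$ over all compositions are the coefficients of $x^K$ in

$$
\frac{x^k}{(1-x)^{k+2}}\qquad\text{and}\qquad\frac{x^k(1+x)}{(1-x)^{k+2}},
$$

respectively. Their difference is $\binom K{k+1}$, and so

$$
\mathbb En_1^2-\mathbb E\,n_1n_2=\frac{K(K-k)}{k(k+1)}.
$$

By exchangeability of the lengths,

$$
\mathbb E|\tilde S|^2=\mathbb E[n_1n_2]\,\Big|\sum_la_l\Big|^2+\frac{K(K-k)}{k(k+1)}\sum_l|a_l|^2\ge\frac{K-k}{k+1}\,\mathbb EQ\ge4\,\mathbb EQ .
$$

The last step uses $K\ge9k$. If $k=1$, then $|\tilde S|^2=KQ\ge4Q$ directly.

Remove the conditioning. Cauchy–Schwarz gives $\mathbb E_\tau N^2\le2KQ+2K^2Q/(K-1)\le6KQ$. Together with (6), this yields

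$$
\mathbb EU_0\le-\mathbb EQ\le-\frac{\mathbb EN^2}{6K}. \tag{7}
$$

**Step 3: comparing the two runs.** Let $\varepsilon$ be the largest dual norm of the difference between an actual signal and the corresponding reference signal, over all units and rounds.

The outputs of any other unit differ between the runs by at most $4\gamma K\varepsilon$. By (5), those of unit $j$ differ by at most $4\gamma K(|\tilde y_\tau|+\varepsilon)$. Hence

$$
\varepsilon\le\xi+28\gamma K|\tilde y_\tau|+28M\gamma K\varepsilon.
$$

Since $28M\gamma K=28c_0/9\le1/2$ and $K|\tilde y_\tau|\le N$, we obtain

$$
\rho:=K\varepsilon\le2K\xi+56\gamma KN. \tag{8}
$$

The sizes of the other units' steps do not appear in this bound.

**Step 4: bounding the excess.** Let $A=\sum_{t>\tau}y_t$. By the definition of RTE,

$$
X=\big[\psi(-S)-\psi(0)+\langle S,\nabla\psi(0)\rangle\big]+\big\langle A,\nabla\psi(-\beta y_\tau)-\nabla\psi(0)\big\rangle .
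$$

Taylor's formula and (4) give

$$
\frac X\eta\le\frac12|S|^2-\beta(y_\tau,A)+8\gamma K\Big(\frac12|S|^2+\beta|y_\tau||A|\Big).
$$

The vectors $\tilde S$, $\tilde A$ and $K\tilde y_\tau$ have seminorm at most $N$. The vectors $S$, $A$ and $Ky_\tau$ differ from them by at most $\rho$. Since $\beta\le2K$, it follows that $|U_0|\le\frac52N^2$ and

$$
\frac X\eta\le U_0+\frac52(2N\rho+\rho^2)+20\gamma K(N+\rho)^2 .
$$

The map $x\mapsto x+4\gamma K|x|$ is nondecreasing, positively homogeneous and $2$-Lipschitz. Applying it and substituting (8), we get

$$
\frac{\bar X}{\eta}\le U_0+C_1\big(\gamma KN^2+K\xi N+K^2\xi^2\big),
$$

where $C_1$ is an absolute constant that does not depend on $c_0$.

Choose $c_0$ so that $C_1c_0\le1/24$. Then

$$
C_1\gamma KN^2\le\frac{N^2}{24K},\qquad C_1K\xi N\le\frac{N^2}{24K}+6C_1^2K^3\xi^2 .
$$

With $C=\max\{432,\,6C_1^2+C_1\}$, we conclude that

$$
\frac{\bar X}{\eta}\le U_1+CK^3\xi^2,\qquad U_1:=U_0+\frac{N^2}{12K}.
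$$

**Step 5: the exponential moment.** By (7), $\mathbb EU_1\le-\mathbb EN^2/(12K)$. Since $N\le2K$, we have $|U_1|\le3N^2\le12K^2$ and $U_1^2\le36K^2N^2$.

Put $U=U_1/(CK^3)$. Then $|U|\le1$, and

$$
\mathbb Ee^U\le1+\mathbb EU+\mathbb EU^2\le1-\frac{\mathbb EN^2}{CK^4}\Big(\frac1{12}-\frac{36}{C}\Big)\le1 .
$$

This proves the lemma. ∎

### 4.4 Proof of Lemma 2

Write $P=\sum_{e=e_1}^{e_2-1}\|v_{e+1}-v_e\|$.

**Stability in (A).** The function $h=h_e$ is convex, and its gradient lies in $\Omega$ wherever it exists. Hence $\nabla\psi_e\in\Omega$.

Let $\mu$ be the density of $\zeta$. The Hessian of $\psi_e$ is the convolution of the bounded function $\nabla h$ with the integrable function $\nabla\mu$, so it is continuous. Almost everywhere, $|\partial_vh|\le\|v\|_*$ and $|\partial_v\mu|\le\eta\|v\|_*\mu$. Therefore $v^\top\nabla^2\psi_e(0)v\le\eta\|v\|_*^2$.

Next, for $\epsilon>0$,

$$
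\psi_e(\theta+\epsilon v)+\psi_e(\theta-\epsilon v)-2\psi_e(\theta)=\int\big[h(x+\epsilon v)+h(x-\epsilon v)-2h(x)\big]\mu(x-\theta)\,dx .
$$

The bracket is nonnegative, and $\mu(x-\theta)/\mu(x)$ lies between $e^{-\eta\|\theta\|_*}$ and $e^{\eta\|\theta\|_*}$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives the required comparison of Hessians.

**The sum in (A).** For $v,w\in\Omega$, we have $\langle x,w-v\rangle-\lambda\|w-v\|\le2[\|x\|_*-\lambda]_+$. Hence

$$
h_{e+1}(x)\le h_e(x-S_e)+2[\|x\|_*-\lambda]_+ .
$$

The variable $\eta\|\zeta\|_*$ has the Gamma distribution with shape $d$ and scale $1$. Using $[x]_+\le e^{x/2}$, we find

$$
\eta\,\mathbb E[\|\zeta\|_*-\lambda]_+\le2^de^{-\eta\lambda/2}\le1/T .
$$

Thus $\psi_{e+1}(0)\le\psi_e(-S_e)+2/(\eta T)$. Also, $|\psi_e(0)+\min W_e|\le\mathbb E\|\zeta\|_*=d/\eta$. Telescoping gives

$$
\sum_{e=e_1}^{e_2}\big(\psi_e(0)-\psi_e(-S_e)\big)\le\min W_{e_2+1}-\min W_{e_1}+\frac{2d+2}{\eta}.
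$$

By the recursion for $W_e$,

$$
\min W_{e_2+1}\le W_{e_1}(v_{e_1})+\sum_{e=e_1}^{e_2}\langle S_e,v_e\rangle+\lambda P .
$$

Finally, $W_{e_1}$ is $\lambda$-Lipschitz, so $W_{e_1}(v_{e_1})\le\min W_{e_1}+2\lambda$. The sum in the lemma is therefore at most

$$
\lambda(2+P)+\frac{2d+2}{\eta}\le\frac{8(d+\ln T)(1+P)}{\eta}.
$$

**Case (B).** The gradient $\nabla\psi_e(\theta)$ is a probability vector whose entries are within a factor $e^{2\eta\|\theta\|_\infty}$ of those of $p_e$. Moreover,

$$
v^\top\nabla^2\psi_e(\theta)v=\eta\min_{c\in\mathbb R}\sum_a[\nabla\psi_e(\theta)]_a(v_a-c)^2 .
$$

This proves stability. For each action $a$,

$$
\eta\big(\psi_e(0)-\psi_e(-S_e)-S_{e,a}\big)=\ln\frac{[\nabla\psi_e(-S_e)]_a}{p_{e,a}}\le\ln\frac{p_{e+1,a}}{p_{e,a}}+\frac2T .
$$

Multiply by $v_{e,a}$ and sum over $a$ and $e$. Since $-\ln(dT)\le\ln p_{e,a}\le0$, summation by parts bounds the result by $(1+P)\ln(dT)+2\le8(1+P)\ln(dT)$. ∎

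### 4.5 Proof of Theorem 3

The stability arguments above apply unchanged. Without forgetting, the potential differences telescope exactly. For every $v\in\Omega$ and every $e_2$, the same calculations give

$$
\sum_{e=1}^{e_2}\big(\psi_e(0)-\psi_e(-S_e)-\langle S_e,v\rangle\big)\le\frac{2\Gamma}{\gamma}.
$$

In a fixed game $\xi_e=0$, and we need Ville's inequality only for the starting epoch $1$. With probability at least $1-\delta$, all players therefore have $\sum_{e\le e_2}X_e\le C\gamma K^3\ln(m/\delta)$ for all $e_2$. An incomplete epoch adds at most $2K$. Substituting $K=9m$ and $\gamma=c_0/K^2$ gives the claim. ∎

### 4.6 Proof of Theorem 4

We first check that Lemma 1 applies to the $M=2mJ$ units. The potential $\exp(\eta_k\theta)/\eta_k$ is $\eta_k$-stable, and its derivative lies in $[1/2,2]$ for $|\theta|\le2K$. All signals have dual norm at most $1$.

Fix an epoch, so that the numbers $q_{e,k}$ are fixed. Let $H$ compute the signals of Algorithm 2 from the outputs of the units, using the game of the epoch's first round. Take two lists of outputs. Let $\Delta_i$ be the sum of their distances over the units of player $i$, and put $\Delta=\sum_i\Delta_i$. The corresponding weights of a player satisfy

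$$
\|\pi-\pi'\|_1\le\frac{2\sum_k\eta_kq_{e,k}|z_k-z'_k|}{\sum_k\eta_kq_{e,k}z_k}\le4\max_k|z_k-z_k'| .
$$

Hence the two actions of player $i$ differ by at most $4\Delta_i$, and any player's two gradients differ by at most $4\Delta$. A multiplier's two signals differ by at most

$$
\tfrac12(2\cdot4\Delta+\Delta+4\Delta)\le7\Delta .
$$

A change of the game perturbs a multiplier's signal by no more than it perturbs the gradient. So Lemma 1 applies, and (1) and (2) hold for all units. Note that $\ln(MT/\delta)=O(\Lambda)$.

**The meta-regret.** The choice of $\pi_t$ gives $\sum_k\eta_kq_{e,k}z_{t,k}y_{t,k}=0$ in every round. Therefore the factors

$$
\phi_{e,k}=1-\eta_k\sum_{t\in e}y_{t,k}z_{t,k}\in[1-2\gamma K,\,1+2\gamma K]
$$

satisfy $\sum_kq_{e,k}\phi_{e,k}=\sum_kq_{e,k}$. The total weight thus grows by at most $J$ per epoch, and $1\le q_{e,k}\le JT$.

Let $S_{e,k}$ and $X_{e,k}$ be the signal sum and the excess of multiplier $k$. By the definition of the excess,

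$$
\phi_{e,k}=\exp(-\eta_kS_{e,k})-\eta_kX_{e,k}.
$$

Both $\phi_{e,k}$ and $\exp(-\eta_kS_{e,k})$ lie within $2\gamma K$ of $1$. On that range, the derivative of the logarithm is within $4\gamma K$ of $1$. The mean value theorem gives

$$
\ln\frac{q_{e+1,k}}{q_{e,k}}\ge\ln\phi_{e,k}\ge-\eta_kS_{e,k}-\eta_k\bar X_{e,k}.
$$

Summing over $\mathcal E$, we obtain

$$
\sum_{e\in\mathcal E}\sum_{t\in e}\langle g_t,w_t-w_{t,k}\rangle=-2\sum_{e\in\mathcal E}S_{e,k}\le\frac{2\ln(JT)}{\eta_k}+2\sum_{e\in\mathcal E}\bar X_{e,k}. \tag{9}
$$

**Combining the layers.** In (3), split $w_t-v_e$ as $(w_t-w_{t,k})+(w_{t,k}-v_e)$. Bound the first part by (9) and (2). Bound the second by Lemma 2 and (2), as in Section 4.2. For every $k\in[J]$, this gives

$$
R_I(u)=O\Big(\frac{\Lambda(1+P_I)}{\eta_k}+\eta_kB\Big), \tag{10}
$$

where $B$ is any upper bound on $K^3\sum_{e\in\mathcal E}\xi_e^2$.

Suppose that $B\le4K^4T$. Then $\eta^*=\min\{\gamma,\sqrt{\Lambda(1+P_I)/B}\}$ lies in $[\gamma/T,\gamma]$, so some $\eta_k$ lies in $[\eta^*/2,\eta^*]$. With this $k$, (10) becomes

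$$
R_I(u)=O\Big(K^2\Lambda(1+P_I)+\sqrt{\Lambda(1+P_I)B}\Big). \tag{11}
$$

By (1), we may take $B=K^4V_I\le4K^4T$. Since $K=O(m\log T)$, this proves the first claim.

For the second claim, apply Lemma 1 only to the player's own units, with $H\equiv0$. Then $\xi_e\le1$, so (11) holds with $B=K^2|I|$. If $K^2\Lambda(1+P_I)\le|I|$, the second term of (11) dominates. Otherwise, the trivial bound $R_I(u)\le2|I|$ suffices. In both cases, $R_I(u)=O(K\sqrt{\Lambda|I|(1+P_I)})$. ∎

### 4.7 Proof of Theorem 5

Let $f_t(w)=\sigma\epsilon_tw$, where the $\epsilon_t$ are independent uniform signs and $\sigma=\frac12\sqrt{V/T}$. Then $V_{[T]}\le V$, and every algorithm has expected loss zero.

Split $[T]$ into $n=1+\lfloor P/2\rfloor$ blocks, each of length at least $T/(2n)$. In each block, let the comparator be the better of $-1$ and $1$. Its path-length is at most $2(n-1)\le P$.

By Khintchine's inequality, a sum of $k$ independent signs has expected absolute value at least $\sqrt{k/2}$. The expected regret is therefore at least

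$$
n\sigma\sqrt{\frac{T}{4n}}=\frac14\sqrt{nV}.
$$

The claim follows from $n\ge(1+P)/3$. ∎

## 5. Conclusion and Future Work

Learners can adapt quickly to one another without making each other's environment hard. In any smooth convex game, random timing gives every player logarithmic adaptive regret, and dynamic regret linear in the path-length on every interval. In a changing game, each player attains the single-learner rate in the external variation, up to factors depending on $m$, $d$ and $\log T$.

Several questions remain. We do not know whether the factor $\log T$ in Theorem 2 is necessary, and we do not claim that the dependence on $m$ and $d$ is optimal. It would be useful to have a deterministic method with the same guarantees, and a potential for general domains that is as cheap to evaluate as a projection.
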